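\documentclass[a4paper,fleqn]{llncs}

\usepackage{amsmath,amssymb,stmaryrd,xspace,fullpage}
\usepackage[utf8]{inputenc}

\newcommand{\vldl}{\text{VLDL}\xspace}
\newcommand{\vps}{\text{VPS}\xspace}
\newcommand{\vpa}{\text{VPA}\xspace}
\newcommand{\mcfg}{\text{MCFG}\xspace}
\newcommand{\exptime}{\textsc{ExpTime}\xspace}
\newcommand{\threeexp}{\textsc{3ExpTime}\xspace}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\ksys}{\mathcal{K}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\odd}{\mathbb{Z}_{(2)}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\traces}{\mathit{traces}}
\newcommand{\exec}{\mathit{exec}}
\newcommand{\val}{\mathit{val}}
\newcommand{\op}{\mathit{op}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\out}{\mathit{out}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

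\title{VLDL Model Checking with Safely Used Stacks and Queues via Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study recursive programs that use any number of unbounded stacks, queues, and counters besides their call stack.
Every removal from such a store names the symbol to be removed, and we call a program safe if no path of its control flow attempts a removal that fails.
We show that safety is decidable and that, in a safe program, every regular property of the content of a store can be tracked using the call stack alone.
Hence, model checking safe programs against Visibly Linear Dynamic Logic (\vldl), extended by deterministic finite automata that inspect the individual stores, reduces to the emptiness problem for Büchi tree automata and is \exptime-complete.
This holds although the runs of safe programs may have unbounded tree-width.

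Without safety, the programs are Turing-powerful.
Nevertheless, we show that it is \exptime-complete to decide whether their executions, which record all store operations, are exactly those of a given visibly pushdown system.
Moreover, such a system can be computed whenever one exists.
\end{abstract}

\section{Introduction}

Visibly Linear Dynamic Logic (\vldl)~\cite{WZ} specifies the behavior of recursive programs by temporal operators that follow the nesting of calls and returns.
Weinert~\cite{Weinert} reduced its model checking problem to the emptiness problem for Büchi tree automata.
His reduction folds a run into a tree along its calls and returns, and it relies on the call stack being the only unbounded memory of the program.

Programs, however, also maintain reference counts, work queues, and undo logs, and their specifications refer to these.
An object should be released only if its count is zero, and a procedure should return only if the queue holds no request behind a cancellation.
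Such stores do not grow and shrink in step with the call stack.
As a second stack or a single queue suffices to simulate a Turing machine, one usually restricts attention to a part of the runs, e.g., to those of bounded tree-width~\cite{MP}.

We consider all runs and start from a correctness requirement instead.
Each removal in our programs names the symbol it expects, and a program is \emph{safe} if that symbol is always there.
This is required on every path of the control flow that respects the call stack, regardless of the outcomes of tests on the stores.
For a counter, safety just says that no path drives it below zero.
Our main result is that safely used stores can be eliminated:
Although their contents are unbounded, finitely many additional control states and call stack symbols suffice to know, at every moment, whether a content belongs to a given regular language.
The program may branch on this information, and the specification may refer to it under arbitrary temporal operators.

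The obstacle to such a result is that a finite automaton reading the store cannot undo a transition when a symbol is removed.
For the call stack, one saves the earlier states of the automaton on that stack~\cite{EKS}.
For another store this does not work, as the invocation that removes a symbol may be arbitrarily far from the one that added it.
We instead replace each transition matrix~$T$ of the automaton by~$T+2I$.
This matrix is invertible over the rationals and equals~$T$ modulo~$2$.
All store operations thereby become linear maps, and a procedure invocation is summarized by a rational matrix.
Safety ensures that all denominators cancel on runs from the initial configuration.
From this we derive that finitely many classes of summaries suffice to compute the result modulo~$2$.

The elimination theorem also has consequences for programs that are not safe.
It is undecidable whether the executions of such a program are contained in those of a given visibly pushdown system.
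We show that it is decidable whether the two sets are \emph{equal}.
Thus, whenever the executions of a program happen to form a visibly pushdown language, we can find an automaton for it and model check the program.

\paragraph{Related Work}

Esparza, Kučera, and Schwoon~\cite{EKS} model check pushdown systems against LTL with regular predicates on the call stack.
For additional stores, decidability is known under bounds on the tree-width of runs~\cite{MP,ABSSZ} and, for counters, under bounds on the number of reversals~\cite{HL}.
Safety implies neither bound.
Kidd, Lal, and Reps~\cite{KLR} eliminate the counters of reentrant locks from recursive programs.
This is close in spirit to our result, but it uses that locks are acquired and released in nested blocks.

For a single stack, safety is the well-formedness problem for context-free languages, which Löbel, Luttenberger, and Seidl~\cite{LLS} solve in polynomial time.
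Inclusion in Dyck languages has also been studied for transducers~\cite{MS,LLS} and for concurrent programs~\cite{BGMTZa,BGMTZb}.
These works ask whether brackets are used correctly.
Our concern is what can be verified once they are.
In this direction, Minamide and Tozawa~\cite{MT} check context-free languages of \emph{balanced} words against regular tree properties.
Safe programs may leave content behind in their stores, and we show that the corresponding problem is undecidable for them.

Our tools come from weighted automata.
An integer-valued automaton with rational weights has an equivalent with integer weights~\cite{Fliess,BRbook}.
This is known as the Fatou property, and Buna-Marginean et al.~\cite{BCSW} give an efficient algorithm for it on words.
Lemma~\ref{lem:quotient} adapts this idea to series on trees~\cite{BRtrees}.
Encoding the outputs of transducers by numbers and matrices is an established method for deciding equivalence~\cite{SMK}.
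To the best of our knowledge, these tools have not previously been used to evaluate arbitrary regular predicates on stores.

\paragraph{Our Contributions}

Firstly, in Section~\ref{sec:elimination} we show how to decide safety and how to eliminate the stores of a safe system (Theorem~\ref{thm:elimination}).

Secondly, in Section~\ref{sec:mc} we reduce model checking of safe systems to tree automata emptiness (Theorem~\ref{thm:mc}).
The temporal operators follow the call stack, and each predicate is a deterministic finite automaton reading one store.
Model checking remains \exptime-complete and solving games remains \threeexp-complete.

Thirdly, in Section~\ref{sec:general} we drop safety.
We decide equivalence to a visibly pushdown system (Theorem~\ref{thm:equivalence}) and compute an equivalent one whenever it exists (Theorem~\ref{thm:complete}).
In Section~\ref{sec:mcfg} we extend elimination to finite runs described by multiple context-free grammars, and we decide equivalence between unambiguous such grammars and systems with finite-state control.

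Finally, in Section~\ref{sec:limits} we show that model checking becomes undecidable if removals do not name their symbol, or if the formula may relate a removal to the position of the matching addition.

\section{Preliminaries}
\label{sec:prelims}

We first fix notation for visibly pushdown systems and \vldl, and then add stores.

\subsection{Visibly Pushdown Systems}

A pushdown alphabet~$\widetilde\Sigma$ divides a finite alphabet~$\Sigma$ into calls, returns, and local actions.
A visibly pushdown system (\vps) $\sys=(Q,\widetilde\Sigma,\Gamma,\Delta,q_I)$ has finitely many states~$Q$, a stack alphabet~$\Gamma$ containing~$\bot$, an initial state~$q_I$, and a set~$\Delta$ of transitions of three kinds.
A transition $(q,a,q',Z)$ on a call~$a$ pushes $Z\neq\bot$.
A transition $(q,a,q')$ on a local action leaves the stack alone.
A transition $(q,a,Z,q')$ on a return pops~$Z$ if $Z\neq\bot$; if $Z=\bot$, it requires the stack to be empty and leaves it so.
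A \emph{run} is a sequence of transitions that can be executed from~$q_I$ with the empty stack, and its \emph{label} is the sequence of their letters.
We write $\fin(\sys)$ and $\traces(\sys)$ for the labels of the finite and of the infinite runs, and we let $|\sys|=|Q|+|\Gamma|+|\Delta|$.

A visibly pushdown automaton (\vpa) is a \vps with final states, and the sets of finite words accepted by such automata are the visibly pushdown languages.
These automata can be intersected at polynomial cost, and determinized and complemented at exponential cost.
Their universality problem is \exptime-complete~\cite{AM}.
Emptiness is decidable in polynomial time, as is the question whether a given transition occurs on some run~\cite{BEM}.

\subsection{Visibly Linear Dynamic Logic}

Let $\Sigma=2^P$ for a finite set~$P$ of propositions.
Formulas of \vldl are built from propositions by Boolean connectives and operators $\langle\aut\rangle\varphi$, where the \emph{guard}~$\aut$ is a \vpa over~$\widetilde\Sigma$ whose states are labeled by previously built formulas.
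The formula $\langle\aut\rangle\varphi$ holds at position~$i$ of $\alpha\in\Sigma^\omega$ if~$\varphi$ holds at some $j\geq i$ and~$\aut$ has an accepting run on $\alpha_i\cdots\alpha_{j-1}$ along which the label of each state holds at the position where it is visited.
The logic subsumes LTL; see~\cite{WZ} for details.
The size~$|\varphi|$ counts the subformulas of~$\varphi$ as well as the states and stack symbols of its guards.

We use Büchi tree automata, whose emptiness is decidable in polynomial time, only through the following result.
We state it with a polynomial in the exponent, which suffices here.

\begin{proposition}[\cite{Weinert}]
\label{prop:weinert}
There is a polynomial~$p$ such that, for a \vps~$\sys$ and a \vldl formula~$\varphi$ over the same pushdown alphabet, one can construct a Büchi tree automaton with at most $2^{p(|\varphi|)}p(|\sys|)$ states that is empty if and only if all words in $\traces(\sys)$ satisfy~$\varphi$.
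The construction takes time polynomial in this bound and in~$|\Sigma|$.
\end{proposition}

\subsection{Store Systems}

A \emph{store} holds a word over a finite alphabet~$\Theta$.
For $b\in\Theta$, the operations $\mathsf{add}_L(b)$ and $\mathsf{add}_R(b)$ attach~$b$ at the left and at the right end.
The operations $\mathsf{rem}_L(b)$ and $\mathsf{rem}_R(b)$ delete~$b$ from the respective end, and they \emph{fail} if the store is empty or has another symbol there.
The operation $\mathsf{skip}$ does nothing.
Stacks, queues, and counters are stores that use only some of these operations.
A \emph{predicate}~$\pi$ consists of the index of a store and a complete deterministic finite automaton over~$\Theta$, say with~$n_\pi$ states.
It holds if the automaton accepts the content of that store.

A \emph{store system} $\mach=(\sys,\op,\Pi,\pre)$ with~$k$ stores consists of a \vps~$\sys$, called its \emph{control}, a $k$-tuple $\op(a)$ of operations for each letter~$a$, a finite set~$\Pi$ of predicates, and a Boolean formula $\pre(a)$ over~$\Pi$ for each letter~$a$, called its \emph{precondition}.
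Unless specified otherwise, operations are $\mathsf{skip}$ and preconditions are true.
We let $N=\sum_{\pi\in\Pi}n_\pi^2$, and we write $\mach[\ksys]$ for the system in which the control is replaced by~$\ksys$.

A word $w\in\Sigma^*$ is \emph{safe} if no operation fails when its letters are applied in order to initially empty stores.
In that case, $\val(w)\subseteq\Pi$ is the set of predicates that hold afterwards.
A safe word $a_0\cdots a_{n-1}$ is \emph{feasible} if $\val(a_0\cdots a_{i-1})$ satisfies $\pre(a_i)$ for all $i<n$.
The set $\exec(\mach)$ of \emph{executions} consists of the feasible words in $\fin(\sys)$.
The set $\traces(\mach)$ consists of the infinite words all of whose prefixes are executions.
By König's lemma, it is a subset of $\traces(\sys)$.

\begin{definition}
A store system with control~$\sys$ is \emph{safe} if every word in $\fin(\sys)$ is safe.
\end{definition}

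Specifications may use predicates as propositions.
For $\alpha\in\traces(\mach)$, let $\hat\alpha$ be the word over $2^{P\cup\Pi}$ with $\hat\alpha_i=\alpha_i\cup\val(\alpha_0\cdots\alpha_{i-1})$.
A letter of this alphabet is a call, return, or local action according to its restriction to~$P$.
For a \vldl formula~$\varphi$ over $P\cup\Pi$, we write $\mach\models\varphi$ if $\hat\alpha$ satisfies~$\varphi$ for all $\alpha\in\traces(\mach)$.

Let~$\Pi^+$ extend~$\Pi$ by the predicates ``store~$j$ begins with~$b$'' and ``store~$j$ ends with~$b$'' for all~$j$ and~$b$, each of which needs at most three states.
A set $X\subseteq\Pi^+$ \emph{permits} a letter~$a$ if, for every removal in $\op(a)$, it contains the predicate stating that the expected symbol is there.
It \emph{enables}~$a$ if it moreover satisfies $\pre(a)$.
Take $\val$ with respect to~$\Pi^+$.
Then, for safe~$w$, the word~$wa$ is safe if and only if $\val(w)$ permits~$a$.
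For feasible~$w$, it is feasible if and only if $\val(w)$ enables~$a$.

\begin{example}
\label{ex:grid}
Consider a counter that is incremented by a call~$c$ and by a local action~$l$, and decremented by a return~$r$.
If the control never returns on the empty stack, the system is safe.
Now take a run labeled $c^nl^mr^n$ and regard the counter as a stack.
The return that matches the $i$-th call removes the $(i+m)$-th increment.
Thus, the graph formed by the successor relation and the two matchings contains a grid with~$m$ columns and $\lfloor n/m\rfloor$ rows as a minor.
Hence, the runs of a safe system may have unbounded tree-width.
\end{example}

\section{Eliminating Safely Used Stores}
\label{sec:elimination}

Our goal in this section is to make the truth values of all predicates visible in the control state.
A \emph{monitor} for $\mach=(\sys,\op,\Pi,\pre)$ is a \vps~$\sys'$ over~$\widetilde\Sigma$, together with a labeling~$\lambda$ of its states by subsets of~$\Pi$ and a map~$h$ from its states and stack symbols to those of~$\sys$, such that
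\begin{enumerate}
\item $h$ sends transitions to transitions and thereby induces a bijection between the finite runs of~$\sys'$ and those of~$\sys$, and
\item every run of~$\sys'$ with a safe label~$w$ ends in a state labeled $\val(w)$.
\end{enumerate}

\begin{theorem}
\label{thm:elimination}
It is decidable in exponential time whether a store system $\mach=(\sys,\op,\Pi,\pre)$ is safe.
If it is, one can construct in exponential time a monitor for~$\mach$ of size at most $p(|\sys|)\,2^{\bigo(N^2)}$, for a fixed polynomial~$p$.
\end{theorem}

Deleting from the monitor all transitions whose precondition is violated by the label of their source yields a \vps whose finite runs are labeled by exactly the executions of~$\mach$.
In particular, the executions of a safe system form a visibly pushdown language.

The proof has three steps.
Lemma~\ref{lem:linear} turns store operations into linear maps.
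Lemma~\ref{lem:quotient} shows that a linear computation on trees whose results are integral can be carried out modulo~$2$ with finitely many states.
Lemma~\ref{lem:monitor} assembles a monitor from these states.
Given square matrices $\rho(a)$ for $a\in\Sigma$, we write $\rho(w)$ for their product along~$w$.

\begin{lemma}
\label{lem:linear}
There are a row vector $u\in\ints^N$, matrices $\rho(a)\in\rats^{N\times N}$ for $a\in\Sigma$, and column vectors $f_\pi\in\ints^N$ for $\pi\in\Pi$, each computable in polynomial time, such that for every safe word~$w$ we have $u\rho(w)\in\ints^N$, and $\pi\in\val(w)$ if and only if $u\rho(w)f_\pi$ is odd.
\end{lemma}

\begin{proof}
First consider a single predicate with~$n$ states and transition function~$\delta$.
For $b\in\Theta$, let~$T_b$ be the $n\times n$ matrix whose row~$s$ has a~$1$ in column $\delta(s,b)$ and~$0$ elsewhere, and let $M_b=T_b+2I$.
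This matrix is invertible over~$\rats$:
If $M_by=0$, then $2|y_s|=|y_{\delta(s,b)}|$ for all~$s$, and choosing~$s$ with maximal~$|y_s|$ shows $y=0$.

Represent the content $x=b_1\cdots b_m$ by the integer matrix $M(x)=M_{b_1}\cdots M_{b_m}$.
Let the operations $\mathsf{add}_L(b)$, $\mathsf{add}_R(b)$, $\mathsf{rem}_L(b)$, $\mathsf{rem}_R(b)$, and $\mathsf{skip}$ map a matrix $X\in\rats^{n\times n}$ to
\[ M_bX,\qquad XM_b,\qquad M_b^{-1}X,\qquad XM_b^{-1},\qquad\text{and}\qquad X, \]
respectively.
These maps are linear in~$X$.
If an operation turns~$x$ into~$x'$ without failing, then its map sends $M(x)$ to $M(x')$.
Hence, starting from $M(\varepsilon)=I$, a safe word leads to $M(x)$, where~$x$ is the resulting content.
Moreover, $M(x)\equiv T_{b_1}\cdots T_{b_m}\pmod 2$.
Thus,~$x$ is accepted if and only if the entries of $M(x)$ in the row of the initial state and the columns of the final states have an odd sum.

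For several predicates, we keep one such matrix for each of them and list all their entries in a vector of length~$N$.
\qed
\end{proof}

We cannot simply reduce the matrices $\rho(a)$ modulo~$2$, since they may have even denominators.
The same holds for the effect of a whole procedure invocation, which may remove symbols added by its callers.
We deal with this in the general setting of terms.

A \emph{signature} consists of finitely many sorts, some of which are \emph{output sorts}, and finitely many symbols $\sigma\colon A_1\times\dots\times A_r\to A$ with $r\geq0$.
A \emph{linear interpretation} assigns a space $\rats^{d_A}$ to each sort~$A$ and a multilinear map between the corresponding spaces to each symbol.
A symbol of arity~$0$ is assigned a vector.
Each term~$t$ of sort~$A$ then has a value $\sem t\in\rats^{d_A}$.

Let~$\odd$ be the ring of rationals with odd denominator.
It is a principal ideal domain with the unique maximal ideal $2\odd$, and $\odd/2\odd$ is the field~$\ftwo$.
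An interpretation is \emph{integral} if the values of all terms of output sorts have their entries in~$\odd$.
Nothing is required of the other sorts.

\begin{lemma}
\label{lem:quotient}
It is decidable whether a linear interpretation is integral.
If it is, one can compute sets~$F_A$ with $|F_A|\leq2^{d_A}$, a function $\sigma^F\colon F_{A_1}\times\dots\times F_{A_r}\to F_A$ for each symbol, and a function $\out\colon F_A\to\ftwo^{d_A}$ for each output sort such that
\[ \out([t])=\sem t\bmod 2 \qquad\text{for all terms~$t$ of output sorts,} \]
where $[t]$ is the result of evaluating~$t$ with the functions~$\sigma^F$.
If all arities are at most~$2$, both tasks take exponential time.
\end{lemma}

\begin{proof}
Let $D=\sum_Ad_A$, and let terms consisting of a single symbol have height~$1$.
We use the following observation three times.
Consider an increasing sequence, indexed from~$0$, of families of vector spaces of total dimension at most~$D$, in which each family is obtained from its predecessor by the same rule.
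Once two consecutive families agree, the sequence is constant.
Hence, it is constant from index~$D$ onwards.

\emph{Step 1: Reachable vectors.}
Let $W_A^m$ be the $\rats$-span of the values of the terms of sort~$A$ and height at most~$m$.
By multilinearity, $W^{m+1}_A$ is spanned by the results of applying the symbols to basis vectors of the spaces~$W^m_{A_i}$.
By the observation, $W_A=W_A^D$ contains the values of all terms of sort~$A$.
We compute a basis of~$W_A$ consisting of values of terms of height at most~$D$, discarding linearly dependent vectors in each round.

\emph{Step 2: Observations.}
A context is a term with exactly one hole.
A context of an output sort with a hole of sort~$A$, together with a coordinate of its value, defines a linear form on~$W_A$, which we call an \emph{observation}.
Let $Y_A^m$ be the span of the observations whose hole is at depth at most~$m$.
Then $Y_A^{m+1}$ is spanned by $Y_A^m$ and the forms
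\[ v\mapsto y(\sigma(v_1,\dots,v_{i-1},v,v_{i+1},\dots,v_r)), \]
where~$\sigma$ has $i$-th argument sort~$A$ and some result sort~$B$, the form~$y$ ranges over a basis of~$Y_B^m$, and the~$v_j$ range over the bases from Step~1.
Again, $Y_A^D$ contains all observations.
We compute a basis $y_1,\dots,y_{e_A}$ of it that consists of observations whose contexts have height at most $2D+1$.
Note that $e_A\leq d_A$.

Define the surjection $\eta\colon W_A\to\rats^{e_A}$ by $\eta(v)=(y_1(v),\dots,y_{e_A}(v))$.
Its kernel consists of the vectors on which all observations vanish.
If one argument of a symbol lies in the kernel and the others lie in the spaces~$W_{A_j}$, then the result lies in the kernel, since the forms displayed above are combinations of observations.
Thus, every symbol induces a multilinear map~$\bar\sigma$ on the spaces $\rats^{e_A}$.
For an output sort, the coordinates themselves are observations.
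So in this case there is a linear map~$o$ with $o(\eta(v))=v$ for all $v\in W_A$.

\emph{Step 3: Modules.}
Let $\Lambda_A^m$ be the $\odd$-span of the vectors $\eta(\sem t)$ for terms~$t$ of sort~$A$ and height at most~$m$, and let $\Lambda_A=\bigcup_m\Lambda_A^m$.
Generators of $\Lambda_A^{m+1}$ are obtained by applying the maps~$\bar\sigma$ to generators of the modules $\Lambda^m_{A_i}$.
We claim that the interpretation is integral if and only if
\begin{enumerate}
\item[(a)] $\Lambda_A^{D+1}=\Lambda_A^D$ for all sorts~$A$, and
\item[(b)] $o(\Lambda_A^D)\subseteq\odd^{d_A}$ for all output sorts~$A$.
\end{enumerate}
Condition~(a) implies $\Lambda_A=\Lambda_A^D$, so (a) and~(b) together imply integrality.

Conversely, assume integrality.
Then (b) is immediate.
Each entry of $\eta(\sem t)$ is a coordinate of the value of a term of an output sort, so $\Lambda_A\subseteq\odd^{e_A}$.
Therefore,~$\Lambda_A$ is a free module of rank at most~$e_A$, and $F_A=\Lambda_A/2\Lambda_A$ is an $\ftwo$-vector space of dimension at most~$d_A$.
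The maps~$\bar\sigma$ are multilinear and send elements of these modules to elements of these modules.
Hence, they induce multilinear maps~$\sigma^F$ on the spaces~$F_A$.
The images of the~$\Lambda_A^m$ in~$F_A$ form an increasing sequence that exhausts~$F_A$, and each family is obtained from its predecessor by applying the~$\sigma^F$ and taking spans.
By the observation, the image of $\Lambda_A^D$ is all of~$F_A$, i.e., $\Lambda_A=\Lambda_A^D+2\Lambda_A$.
As~$\Lambda_A$ is finitely generated, Nakayama's lemma yields $\Lambda_A=\Lambda_A^D$, which proves~(a).

In the integral case, $[t]$ is the class of $\eta(\sem t)$ in~$F_A$.
By~(b), the map~$o$ induces a function $\out\colon F_A\to\ftwo^{d_A}$, which has the required property.

\emph{Step 4: Computation.}
We compute generators of $\Lambda_A^m$ for $m\leq D+1$ round by round.
Whenever the generators satisfy a nontrivial linear relation over~$\rats$, we divide the relation by a nonzero coefficient of least $2$-adic valuation.
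This expresses one generator as a $\odd$-combination of the others, and we discard it.
Thus, after each round we hold a basis of $\Lambda_A^m$ consisting of at most~$d_A$ vectors $\eta(\sem t)$, with~$t$ of height at most~$m$.
Condition~(b) is checked on this basis.
For~(a), we express the new generators in the old basis and check that the coefficients lie in~$\odd$.
Reducing these coefficients modulo~$2$ yields the maps~$\sigma^F$.

If all arities are at most~$2$, every round handles polynomially many vectors.
Their entries are coordinates of values of terms of height at most $3D+2$.
Such terms have exponentially many nodes, and each node contributes polynomially many bits to numerators and denominators.
Hence, all linear algebra takes exponential time, as does writing down the tables of the functions.
\qed
\end{proof}

We now apply Lemma~\ref{lem:quotient} to terms that describe the runs of the control.

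\begin{lemma}
\label{lem:monitor}
There is an exponential-time algorithm that, given a store system~$\mach$, either correctly reports that~$\mach$ is not safe or outputs a monitor for~$\mach$ of size at most $p(|\sys|)\,2^{\bigo(N^2)}$.
\end{lemma}

\begin{proof}
Take $u$, $\rho$, and~$f_\pi$ from Lemma~\ref{lem:linear}.
For all states~$s,q$ of~$\sys$ and $e\in\{0,1\}$, we use an output sort $\mathsf{run}(q,e)$, interpreted by row vectors in~$\rats^N$, and a sort $\mathsf{seg}(s,q)$, interpreted by matrices in $\rats^{N\times N}$.
The symbols are as follows, where we reuse names across sorts.
\begin{description}
\item[Constants]
The symbol $\mathsf{init}$ has sort $\mathsf{run}(q_I,0)$ and value~$u$.
The symbol $\mathsf{nil}_s$ has sort $\mathsf{seg}(s,s)$ and value~$I$.
\item[Local Actions]
A transition $\tau=(q,a,q')$ yields symbols $\tau\colon\mathsf{run}(q,e)\to\mathsf{run}(q',e)$ and $\tau\colon\mathsf{seg}(s,q)\to\mathsf{seg}(s,q')$.
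\item[Unmatched Returns]
A transition $\tau=(q,a,\bot,q')$ yields a symbol $\tau\colon\mathsf{run}(q,0)\to\mathsf{run}(q',0)$.
\item[Pending Calls]
A transition $\tau=(q,a,q',Z)$ yields symbols $\tau\colon\mathsf{run}(q,e)\to\mathsf{run}(q',1)$.
\item[Matched Calls]
A call transition $\tau=(q,a,q_1,Z)$ and a return transition $\tau'=(q_2,a',Z,q')$ yield symbols
\[ \mathsf{m}_{\tau,\tau'}\colon\mathsf{run}(q,e)\times\mathsf{seg}(q_1,q_2)\to\mathsf{run}(q',e),
\qquad
\mathsf{m}_{\tau,\tau'}\colon\mathsf{seg}(s,q)\times\mathsf{seg}(q_1,q_2)\to\mathsf{seg}(s,q'). \]
\end{description}
The unary symbols are interpreted by $x\mapsto x\rho(a)$ and the binary ones by $(x,y)\mapsto x\rho(a)\,y\,\rho(a')$.

Each term denotes a sequence of transitions.
Constants denote the empty sequence, a unary symbol appends its transition, and $\mathsf{m}_{\tau,\tau'}$ appends~$\tau$, its second argument, and~$\tau'$ to its first argument.
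Let~$w$ be the label of the sequence denoted by a term.
By induction, a term of sort $\mathsf{seg}(s,q)$ has value $\rho(w)$, and its sequence leads from~$s$ to~$q$ on top of any stack and restores that stack.
A term of sort $\mathsf{run}(q,e)$ has value $u\rho(w)$, and its sequence is a run ending in~$q$ whose final stack is empty if and only if $e=0$.
If~$\mach$ is safe, the interpretation is therefore integral by Lemma~\ref{lem:linear}.
We apply Lemma~\ref{lem:quotient} and report that~$\mach$ is not safe if integrality fails.

Otherwise, we obtain sets~$F_A$, which we take to be pairwise disjoint, and we let the symbols act on them.
The states of the monitor that~$h$ maps to~$q$ are the pairs $(x,-)$ with $x\in F_{\mathsf{run}(q,0)}$ and the pairs $(x,y)$ with $x\in F_{\mathsf{run}(q,1)}$ and $y\in F_{\mathsf{seg}(s,q)}$ for some~$s$.
The initial state is $([\mathsf{init}],-)$.
By convention, a symbol applied to the first argument~$-$ yields~$-$.
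Apart from~$\bot$, the stack symbols are triples $(x,y,\tau)$ consisting of a state of the monitor and a call transition leaving $h(x,y)$.
The map~$h$ sends such a triple to the symbol pushed by~$\tau$, and~$\bot$ to~$\bot$.
From a state $(x,y)$, a transition~$\tau$ leaving $h(x,y)$ is simulated as follows.
\begin{itemize}
\item If~$\tau$ is local, the monitor moves to $(\tau(x),\tau(y))$.
\item If~$\tau$ is a return on~$\bot$ and $y=-$, it reads~$\bot$ and moves to $(\tau(x),-)$.
\item If~$\tau$ is a call with target~$q'$, it pushes $(x,y,\tau)$ and moves to $(\tau(x),[\mathsf{nil}_{q'}])$.
\item If~$\tau$ is a return popping $Z\neq\bot$ and $y\in F_{\mathsf{seg}(s,q)}$, it pops a triple $(x_0,y_0,\tau_0)$ in which~$\tau_0$ pushes~$Z$ and has target~$s$.
It then moves to $(\mathsf{m}_{\tau_0,\tau}(x_0,y),\mathsf{m}_{\tau_0,\tau}(y_0,y))$.
\end{itemize}

Every run of the monitor is mapped to a run of~$\sys$.
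Conversely, by induction on its length, every finite run~$r$ of~$\sys$ is the image of exactly one run of the monitor, and the final state $(x,y)$ and the final stack of that run satisfy the following invariant.
First, $x=[t]$ for a term~$t$ denoting~$r$.
Second, $y=-$ if no call is pending, and otherwise $y=[t']$ for a term~$t'$ denoting the part of~$r$ after the last pending call.
Third, the stack lists the pending call transitions, each with the state of the monitor from which it was taken.
Indeed, under this invariant each transition applicable after~$r$ has exactly one applicable simulation, and each of the four cases preserves the invariant by the meaning of the symbols.

We let $\lambda(x,y)=\{\pi\in\Pi\mid\out(x)f_\pi=1\text{ in }\ftwo\}$.
After a run with label~$w$ we have $\out(x)=u\rho(w)\bmod2$.
So $\lambda(x,y)=\val(w)$ if~$w$ is safe.
The monitor has at most $|Q|2^N+|Q|^22^{N+N^2}$ states, and its size is polynomial in this number and in~$|\Delta|$.
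As the interpretation has polynomial size and arities at most~$2$, the construction takes exponential time.
\qed
\end{proof}

We can now prove Theorem~\ref{thm:elimination}.
To decide safety, apply Lemma~\ref{lem:monitor} with~$\Pi^+$ in place of~$\Pi$, and assume that it outputs a monitor.
Call a transition of this monitor \emph{critical} if the label of its source does not permit its letter.
If~$\mach$ is safe, all labels along runs are correct, so no run contains a critical transition.
If~$\mach$ is not safe, consider a shortest run whose label~$wa$ is not safe.
Then~$w$ is safe, so the state reached after~$w$ is labeled $\val(w)$, and the last transition is critical.
Hence,~$\mach$ is safe if and only if no critical transition occurs on a run, which can be checked in time polynomial in the size of the monitor.
If~$\mach$ is safe, a second application of Lemma~\ref{lem:monitor}, now with~$\Pi$, yields the monitor claimed in the theorem.

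\section{Reducing Model Checking of Safe Systems to Tree Automata Emptiness}
\label{sec:mc}

We turn to the following problem: ``Given a safe store system~$\mach$ and a \vldl formula~$\varphi$ over its propositions and predicates, does $\mach\models\varphi$ hold?''
By Theorem~\ref{thm:elimination}, safety can be checked as part of the algorithm.

\begin{theorem}
\label{thm:mc}
There is a polynomial~$p$ such that, for a safe store system $\mach=(\sys,\op,\Pi,\pre)$ and a \vldl formula~$\varphi$ over $P\cup\Pi$, one can construct in exponential time a Büchi tree automaton with at most $2^{p(|\varphi|+N)}p(|\sys|)$ states that is empty if and only if $\mach\models\varphi$.
Model checking safe store systems is \exptime-complete.
\end{theorem}

\begin{proof}
Take the monitor from Theorem~\ref{thm:elimination}.
Consider a transition with source~$s$ and letter~$a$.
We delete it if $\lambda(s)$ violates $\pre(a)$, and otherwise we change its letter to $a\cup\lambda(s)$.
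Let~$\hat\sys$ be the resulting \vps.
Since~$\mach$ is safe, every state along a run carries the correct label.
Hence, the finite runs of~$\hat\sys$ correspond bijectively to the runs of~$\sys$ with a feasible label, and this correspondence respects prefixes.
It follows that $\traces(\hat\sys)=\{\hat\alpha\mid\alpha\in\traces(\mach)\}$.

Proposition~\ref{prop:weinert}, applied to~$\hat\sys$ and~$\varphi$, yields the tree automaton.
Its number of states and the alphabet $2^{P\cup\Pi}$ are at most exponential in the input, so it can be constructed and tested for emptiness in exponential time.
The problem is \exptime-hard already without stores~\cite{WZ}.
\qed
\end{proof}

The number of stores is part of the input here.
Note also that the size of the automaton is polynomial in~$|\sys|$, whereas our bound on the time to construct it is exponential in~$|\sys|$.

A monitor preserves the branching of the control, so the same construction applies to games.
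Divide the states of~$\sys$ between two players.
The owner of the current state extends the run by a transition that keeps its label feasible, and loses if there is none.
The first player wins an infinite play with label~$\alpha$ if $\hat\alpha$ satisfies~$\varphi$.

\begin{corollary}
\label{cor:games}
Solving games on safe store systems with \vldl winning conditions over $P\cup\Pi$ is \threeexp-complete.
\end{corollary}

\begin{proof}
Let each state of~$\hat\sys$ belong to the owner of its image under~$h$.
The bijection between runs identifies the plays and strategies of the two games.
Dead ends are avoided by offering each player a move to a sink in which that player loses.
The formula translates into a Büchi \vpa of exponential size~\cite{WZ}, and games on a \vps with such a winning condition can be solved in doubly exponential time~\cite{LMS}.
As~$\hat\sys$ is of exponential size as well, we obtain the upper bound.
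The lower bound holds without stores~\cite{WZ}.
\qed
\end{proof}

\section{Comparing Arbitrary Store Systems to Visibly Pushdown Systems}
\label{sec:general}

We now drop safety.
A failing removal then simply blocks, and store systems can simulate two-counter machines~\cite{Minsky}.
In particular, it is undecidable whether $\exec(\mach)\subseteq\fin(\ksys)$ for a \vps~$\ksys$, as this inclusion can express that a halting instruction is never executed.
Equality, in contrast, is no harder than it is without stores.

\begin{theorem}
\label{thm:equivalence}
Given an arbitrary store system~$\mach$ and a \vps~$\ksys$ over the same pushdown alphabet, deciding whether $\exec(\mach)=\fin(\ksys)$ is \exptime-complete.
\end{theorem}

\begin{proof}
Let~$\sys$ be the control of~$\mach$, and extend the predicates to~$\Pi^+$.
The idea is to run the stores of~$\mach$ under the control~$\ksys$.

We first decide whether $\fin(\ksys)\subseteq\exec(\mach)$.
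This fails if $\mach[\ksys]$ is not safe.
Otherwise, Theorem~\ref{thm:elimination} yields a monitor~$\ksys'$ for $\mach[\ksys]$.
All words in $\fin(\ksys)$ are feasible if and only if, on every run of~$\ksys'$, each letter is enabled by the label of the preceding state.
We check this, and we check $\fin(\ksys)\subseteq\fin(\sys)$.

Assume that both checks succeed, and let
\[ E=\{wa\mid w\in\fin(\ksys)\text{ and }\val(w)\text{ enables }a\}. \]
A \vpa for~$E$ is obtained from~$\ksys'$ by adding a single final state, which can be entered from each state~$s$ on every letter enabled by $\lambda(s)$, whatever the stack holds.
We claim that
\[ \exec(\mach)\subseteq\fin(\ksys)\quad\text{if and only if}\quad E\cap\fin(\sys)\subseteq\fin(\ksys). \]
The words of $E\cap\fin(\sys)$ are executions, which proves one implication.
For the other, take a shortest execution outside $\fin(\ksys)$.
It is nonempty, say~$wa$, and~$w$ is an execution as well.
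By minimality, $w\in\fin(\ksys)$, and so $wa\in E\cap\fin(\sys)$.

The monitor is of exponential size, and the only automata we complement are~$\sys$ and~$\ksys$.
Hence, all tests take exponential time.

For hardness, we reduce from universality of a \vpa~$\aut$ over~$\Sigma$, using a fresh local action~$\$$ and no stores.
In polynomial time, we build~$\sys$ and~$\ksys$ with $\fin(\sys)=\Sigma^*\cup L(\aut)\$$ and $\fin(\ksys)=\Sigma^*\cup\Sigma^*\$$.
These sets are equal if and only if~$\aut$ is universal.
\qed
\end{proof}

Up to a change of the control, safety thus accounts for all systems whose executions form a visibly pushdown language, and the new control can be found automatically.

\begin{theorem}
\label{thm:complete}
For a store system~$\mach$, the following are equivalent.
\begin{enumerate}
\item The set $\exec(\mach)$ is a visibly pushdown language.
\item There is a \vps~$\ksys$ such that $\mach[\ksys]$ is safe and has the same executions as~$\mach$.
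\end{enumerate}
There is an algorithm that terminates on exactly these systems and outputs such a~$\ksys$.
Hence, \vldl model checking is decidable under the promise that the first condition holds.
The condition itself is undecidable.
\end{theorem}

\begin{proof}
The second condition implies the first by Theorem~\ref{thm:elimination}.
Conversely, take a deterministic \vpa for $\exec(\mach)$.
This language contains~$\varepsilon$ and is closed under prefixes, so deleting the non-final states yields a \vps~$\ksys$ with $\fin(\ksys)=\exec(\mach)$.
Every~$\ksys$ with this property satisfies the second condition, as all words in $\fin(\ksys)$ are feasible.

The algorithm enumerates all~$\ksys$ and tests each of them by Theorem~\ref{thm:equivalence}.
Since traces are determined by executions, we can then model check~$\mach$ by applying Theorem~\ref{thm:mc} to $\mach[\ksys]$.

For undecidability, simulate a deterministic two-counter machine with local actions only, using preconditions for zero tests.
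After each simulated step, let the system increment a third counter and move its content to a fourth counter and back, using separate letters.
The executions are the prefixes of a single word.
If the machine halts, they form a finite set.
Otherwise, the letters of simulated steps occur infinitely often and with unbounded gaps.
Then the word is not ultimately periodic, and its prefixes do not form a regular language.
Over local actions, visibly pushdown languages are regular, so the first condition holds if and only if the machine halts.
\qed
\end{proof}

\section{Multiple Context-Free Control}
\label{sec:mcfg}

Lemma~\ref{lem:quotient} is not tied to a single call stack.
We now let the finite control paths be described by a multiple context-free grammar (\mcfg)~\cite{SMFK}.
Such grammars cover, e.g., multi-threaded recursive programs with a bounded number of context switches~\cite{ABSSZ}.

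Each nonterminal of an \mcfg~$G$ derives tuples of words of a fixed dimension, which is~$1$ for the start symbol.
A rule has the form $A(s_1,\dots,s_d)\leftarrow B_1(\bar x_1),\dots,B_r(\bar x_r)$.
Here, the~$\bar x_i$ are disjoint tuples of distinct variables, and the~$s_j$ are words over terminals and variables in which, taken together, each variable occurs exactly once.
Derivation trees are terms with nonterminals as sorts and rules as symbols.
A tree of the start sort yields a word of $L(G)$, and~$G$ is unambiguous if distinct such trees yield distinct words.

Fix operations and predicates as in Section~\ref{sec:prelims}, and let~$\$$ be a fresh letter that leaves all stores unchanged.
For a safe word~$w$, let $\hat w$ be the word~$w\$$ in which every letter is paired with the set of predicates that hold just before it.

\begin{theorem}
\label{thm:mcfg}
Let~$G$ be an \mcfg all of whose words are safe, and let~$R$ be a regular language.
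The derivation trees of~$G$ whose yield~$w$ satisfies $\hat w\in R$ form an effectively regular tree language.
Moreover, the assumption on~$G$ is decidable.
\end{theorem}

\begin{proof}
By adding a rule at the root, we let all yields end in~$\$$.
The positions of a yield correspond to the occurrences of terminals in the rules of the tree.
A \emph{marked tree} is a derivation tree in which a fresh terminal~$\#$ is inserted before exactly one such occurrence.
The marked trees are the derivation trees of an \mcfg whose nonterminals record whether the mark lies below them.

Take~$u$ and~$\rho$ from Lemma~\ref{lem:linear}, and define
\[ u'=(u,0),\qquad
\rho'(a)=\begin{pmatrix}\rho(a)&0\\0&I\end{pmatrix},\qquad
\rho'(\#)=\begin{pmatrix}0&I\\0&0\end{pmatrix}. \]
Then $u'\rho'(v\#v')=(0,u\rho(v))$.
We assign the tensor $\rho'(w_1)\otimes\dots\otimes\rho'(w_d)$ to a tree that derives $(w_1,\dots,w_d)$.
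As every variable occurs exactly once on the left-hand side of a rule, the tensor $\rho'(s_1)\otimes\dots\otimes\rho'(s_d)$ is linear in each of the matrices substituted for the variables.
Hence, it is a multilinear function of the tensors of the subtrees, and we have a linear interpretation.
We add one output sort and a unary symbol from the start sort to it, interpreted by $X\mapsto u'X$.

Prefixes of safe words are safe.
So the interpretation is integral under the assumption on~$G$.
Whenever it is integral, Lemma~\ref{lem:quotient} and the vectors~$f_\pi$ yield a finite tree automaton that outputs a set of predicates on each marked tree.
If the marked yield is $v\#v'$ and~$v$ is safe, this set is $\val(v)$.

Now decorate each occurrence of a terminal in an unmarked tree with a set of predicates.
The condition that each decoration is the output obtained by marking that occurrence is definable in monadic second-order logic, and hence regular~\cite{TW}.
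The condition that the decorated yield belongs to~$R$ is regular as well, since a tree automaton can compute the transition function of an automaton for~$R$ on each component of a tuple.
Intersecting the two conditions and projecting the decorations away proves the first claim.

To decide the assumption, we use the predicates~$\Pi^+$ and reject if the interpretation is not integral.
Otherwise, the decorations are correct up to and including the first failing letter of a yield, if there is one.
Thus, all words of~$G$ are safe if and only if no tree has an occurrence whose decoration does not permit its letter.
This is an emptiness test for a regular tree language.
\qed
\end{proof}

In particular, for such grammars it is decidable whether all words~$\hat w$ satisfy a given regular specification.
Combining Theorem~\ref{thm:mcfg} with the classical method of counting the words of an unambiguous grammar~\cite{SS}, we also obtain a variant of Theorem~\ref{thm:equivalence} that does not need visible calls and returns.

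\begin{theorem}
\label{thm:unambiguous}
Given an arbitrary store system~$\mach$ whose letters are all local actions and an \mcfg~$G$ that is promised to be unambiguous, it is decidable whether $\exec(\mach)=L(G)$.
\end{theorem}

\begin{proof}
We use the predicates~$\Pi^+$ and reject unless all words of~$G$ are safe.
The control of~$\mach$ is a finite automaton.
Hence, for safe~$w$, the conditions $w\in\exec(\mach)$ and $wa\in\exec(\mach)$ are regular properties of~$\hat w$.
By Theorem~\ref{thm:mcfg}, we can check $L(G)\subseteq\exec(\mach)$, and we assume that this inclusion holds.

Let~$g_n$ be the number of words of length~$n$ in $L(G)$.
Let $e_0=1$ and, for $n\geq1$, let~$e_n$ be the number of executions~$wa$ of length~$n$ with $w\in L(G)$.
If $L(G)=\exec(\mach)$, then $g_n=e_n$ for all~$n$, as executions are closed under prefixes.
Conversely, assume $g_n=e_n$ for all~$n$.
If the two languages agree on all lengths below~$n$, then~$e_n$ counts all executions of length~$n$, and the inclusion forces agreement on length~$n$.
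So the languages are equal.

It remains to compare $\sum_ng_nz^n$ and $\sum_ne_nz^n$.
For a regular set~$T$ of derivation trees, let $G_T(z)$ be the sum of~$z^{|w|}$ over the yields~$w$ of its trees.
By unambiguity, the first series is~$G_T$ for the set~$T$ of all trees of the start sort.
The second is $1+z\sum_aG_{T_a}$, where~$T_a$ is the regular set of trees whose yield~$w$ satisfies $wa\in\exec(\mach)$.
All these series converge for $0<z\leq1/(|\Sigma|+1)$, and two of them are equal if and only if they agree on this interval.

Take a deterministic bottom-up automaton for~$T$ in which every state occurs on some accepted tree.
For each state, sum $z^m$ over the trees that evaluate to it, where~$m$ is the number of terminals in the tree.
These sums are finite on the interval, since a fixed context embeds the trees of a state into~$T$.
They form the least nonnegative solution of the polynomial equations read off the transitions.
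Thus,~$G_T$ is definable on the interval in the first-order theory of the reals, and agreement is decidable~\cite{Tarski}.
\qed
\end{proof}

\section{Undecidable Extensions}
\label{sec:limits}

Two relaxations of Theorem~\ref{thm:mc} immediately lead to two-counter machines.
If removals only had to succeed along paths that respect the preconditions, every such machine would be safe, as it tests for zero before decrementing.
If a predicate could compare two stores, a counter could be represented without any removals by counting its increments and decrements separately.

Two further restrictions concern the way in which stores are accessed.
Our formulas see the content of a store, but not the positions at which its symbols were added, and our removals name their symbol.
Inclusion of context-free languages in visibly pushdown languages is undecidable in general~\cite{FRRST}.
The grids of Example~\ref{ex:grid} show that excluding underflow does not help, so neither restriction can be dropped.

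\begin{theorem}
\label{thm:limits}
Model checking is undecidable in each of the following settings, even for a fixed formula.
\begin{enumerate}
\item The system is safe and has a single counter, and the \vldl formula is interpreted over the pushdown alphabet whose calls are the increments and whose returns are the decrements.
\item The system has a single auxiliary stack whose pop operation removes any symbol, no run of the control pops it when it is empty, and the formula is an LTL formula with predicates on the topmost symbol.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a Turing machine with an undecidable halting problem whose initial state is not halting.
Write its configurations, padded with blanks, as words over an alphabet~$\Xi$ with $\#\notin\Xi$.
The successor relation~$\vdash$ between configurations of equal length is recognized by a finite automaton over $\Xi\times\Xi$.
The set~$I_v$ of initial configurations for an input~$v$ and the set~$H$ of halting configurations are regular.

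For each $b\in\Xi\cup\{\#\}$, we use a call~$c_b$ and a local action~$l_b$, which both increment the counter, and a return~$r_b$, which decrements it.
We also use a local action $\mathit{end}$.
Given~$v$, the control proceeds in three phases.
\begin{enumerate}
\item It guesses, letter by letter, two words $y=\#x_0\cdots\#x_{t-1}$ and $y'=\#x'_1\cdots\#x'_t$ with $t\geq1$, $x_0\in I_v$, and $x_{i-1}\vdash x'_i$ for all~$i$.
For each pair $(b,b')$ of corresponding letters, it reads~$c_b$ and pushes~$b'$ onto the call stack, flagging the first symbol pushed.
\item It guesses $x_t\in H$ and reads~$l_b$ for each letter~$b$ of $\#x_t$.
\item It empties the call stack, reading~$r_{b'}$ when popping~$b'$.
After the flagged symbol, it reads $\mathit{end}$ forever.
\end{enumerate}
At most $|y|$ decrements follow more than $|y|$ increments, so the system is safe.

Consider a trace that reaches $\mathit{end}$.
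Its $i$-th decrement matches its $i$-th last increment.
Hence, all matching increments and decrements have the same index if and only if~$y'$ is a suffix of $y\#x_t$.
As~$y'$ starts with~$\#$ and contains this letter~$t$ times, that is the case if and only if $x'_i=x_i$ for all~$i$.
So the machine halts on~$v$ if and only if some trace reaches $\mathit{end}$ without a mismatch.

In the first setting, let~$\aut$ be the guard that pushes the index of each increment and accepts upon a decrement whose index differs from the popped one.
The system violates $(\mathbf{F}\,\mathit{end})\to\langle\aut\rangle\mathit{true}$ if and only if the machine halts on~$v$.
In the second setting, let~$c_b$ and~$l_b$ push~$b$ onto the auxiliary stack, and let each~$r_b$ pop its topmost symbol.
We then use the formula $(\mathbf{F}\,\mathit{end})\to\mathbf{F}\bigvee_b(r_b\wedge\neg\mathit{top}_b)$, where $\mathit{top}_b$ states that the topmost symbol is~$b$.
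\qed
\end{proof}

\section{Conclusion}

We have shown that the call stack of a recursive program suffices to track all regular properties of its other stores, provided that no control path attempts a failing removal.
As a result, the reduction of \vldl model checking to tree automata emptiness extends to safe programs with any number of stacks, queues, and counters, and the problem stays \exptime-complete.
For arbitrary programs, the same construction decides equivalence to a visibly pushdown system and finds an equivalent one whenever it exists.

Two questions about complexity remain open.
For fixed predicates, our monitors are of polynomial size, but we compute them using numbers with exponentially many bits.
We do not know whether they can be constructed in polynomial time.
Furthermore, Lemma~\ref{lem:linear} requires deterministic predicates, and we do not know whether nondeterministic ones can be handled without the additional exponential incurred by determinizing them.

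\begin{thebibliography}{99}

\bibitem{ABSSZ}
Aiswarya, C., Baumann, P., Saivasan, P., Schütze, L., Zetzsche, G.: Bounded treewidth, multiple context-free grammars, and downward closures. arXiv:2512.01973 (2025)

\bibitem{AM}
Alur, R., Madhusudan, P.: Visibly pushdown languages. In: STOC (2004)

\bibitem{BGMTZb}
Baumann, P., Ganardi, M., Majumdar, R., Thinniyam, R.S., Zetzsche, G.: Checking refinement of asynchronous programs against context-free specifications. In: ICALP (2023), arXiv:2306.13058

\bibitem{BGMTZa}
Baumann, P., Ganardi, M., Majumdar, R., Thinniyam, R.S., Zetzsche, G.: Context-bounded verification of context-free specifications. In: POPL (2023)

\bibitem{BRtrees}
Berstel, J., Reutenauer, C.: Recognizable formal power series on trees. Theor. Comput. Sci. 18 (1982)

\bibitem{BRbook}
Berstel, J., Reutenauer, C.: Noncommutative Rational Series with Applications. Cambridge University Press (2010)

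\bibitem{BEM}
Bouajjani, A., Esparza, J., Maler, O.: Reachability analysis of pushdown automata: Application to model-checking. In: CONCUR (1997)

\bibitem{BCSW}
Buna-Marginean, A., Cheval, V., Shirmohammadi, M., Worrell, J.: On learning polynomial recursive programs. In: POPL (2024), arXiv:2310.14725

\bibitem{EKS}
Esparza, J., Kučera, A., Schwoon, S.: Model checking LTL with regular valuations for pushdown systems. Inf. Comput. 186(2) (2003)

\bibitem{FRRST}
Filiot, E., Raskin, J.F., Reynier, P.A., Servais, F., Talbot, J.M.: Properties of visibly pushdown transducers. In: MFCS (2010)

\bibitem{Fliess}
Fliess, M.: Matrices de Hankel. J. Math. Pures Appl. 53 (1974)

\bibitem{HL}
Hague, M., Lin, A.W.: Model checking recursive programs with numeric data types. In: CAV (2011)

\bibitem{KLR}
Kidd, N., Lal, A., Reps, T.: Language strength reduction. In: SAS (2008)

\bibitem{LLS}
Löbel, R., Luttenberger, M., Seidl, H.: On the balancedness of tree-to-word transducers. In: DLT (2020), arXiv:1911.13054

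\bibitem{LMS}
Löding, C., Madhusudan, P., Serre, O.: Visibly pushdown games. In: FSTTCS (2004)

\bibitem{MP}
Madhusudan, P., Parlato, G.: The tree width of auxiliary storage. In: POPL (2011)

\bibitem{MS}
Maneth, S., Seidl, H.: Balancedness of MSO transductions in polynomial time. Inf. Process. Lett. 133 (2018)

\bibitem{MT}
Minamide, Y., Tozawa, A.: XML validation for context-free grammars. In: APLAS (2006)

\bibitem{Minsky}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{SS}
Salomaa, A., Soittola, M.: Automata-Theoretic Aspects of Formal Power Series. Springer (1978)

\bibitem{SMK}
Seidl, H., Maneth, S., Kemper, G.: Equivalence of deterministic top-down tree-to-string transducers is decidable. J. ACM 65(4) (2018)

\bibitem{SMFK}
Seki, H., Matsumura, T., Fujii, M., Kasami, T.: On multiple context-free grammars. Theor. Comput. Sci. 88(2) (1991)

\bibitem{Tarski}
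Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)

\bibitem{TW}
Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Math. Syst. Theory 2(1) (1968)

\bibitem{Weinert}
Weinert, A.: VLDL satisfiability and model checking via tree automata. arXiv:1708.00699 (2017)

\bibitem{WZ}
Weinert, A., Zimmermann, M.: Visibly linear dynamic logic. In: FSTTCS (2016), arXiv:1512.05177

\end{thebibliography}

\end{document}
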